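# Monodromy and complexity of pathfollowing for parametric MPCCs with convex branches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which local minimizer of a parametric mathematical program with complementarity constraints is reached by following a given one. We assume a strictly convex objective and, apart from $k$ complementarity pairs, convex constraints. We show that solution paths that do not meet move like the tiles of the 15-puzzle on the $k$-dimensional cube. Hence closed parameter loops can permute $r$ such paths in every way if $r\le 2^k-2$, by exactly the even permutations if $r=2^k-1$, and only trivially if $r=2^k$. For quadratic problems with affine parameter dependence and fixed $k$, all local minimizers at a rational parameter value can be listed in polynomial time. Nevertheless, deciding whether an initial and a final minimizer are joined by a path is $\Pi_2^p$-complete for $k=1$, is $\oplus$P-hard and in ModPH for $k=2$, and is PSPACE-complete for every $k\ge3$. The last result holds even if the Hessian is arbitrarily close to the identity and the path is unique and regular.

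**Keywords** Parametric optimization · Pathfollowing · Complementarity constraints · Monodromy · Computational complexity

## 1 Introduction

Consider, for $t\in[0,1]$, the mathematical program with complementarity constraints (MPCC)

$$\begin{aligned}\min_{x=(y,z)\in\mathbb R^n\times\mathbb R^{2k}}\ &f(x,t)\\ \text{s.t. }\ &g(x,t)\ge0,\quad h(x,t)=0,\\ &0\le z_{i,0}\perp z_{i,1}\ge0,\quad i=1,\dots,k,\end{aligned}\tag{1}$$

where $k\ge1$. Kungurtsev and Jäschke (2023) gave two algorithms that carry a solution of (1) from $t=0$ to $t=1$. One follows a penalty problem. The other follows the nonlinear programs (NLPs) obtained by fixing one variable of each pair at zero, and changes NLP where a pair is bi-active, that is, where both of its variables vanish.

We ask *which* solution at $t=1$ continues a given solution at $t=0$. In model predictive control, this decides whether a pathfollowing controller returns to the same solution when the plant returns to the same state. It also decides whether the outcome can be predicted without tracing the path.

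To isolate the effect of complementarity, we assume that the objective is strictly convex and the other constraints are convex. Without complementarity the question would then be trivial. With it, there are at most $2^k$ local minimizers, and they can be found by solving $2^k$ convex problems.

Our first contribution is a classification of the possible answers. The $2^k$ NLPs are the vertices of a cube, and paths that do not meet behave exactly like tokens sliding along its edges (Theorem 3.2). This determines the *monodromy*, meaning the permutations produced by closed loops (Corollary 3.3). One quadratic objective with a varying linear term realizes all of them. For quadratic problems we also classify the outcomes when paths may branch, merge or end (Theorem 3.5).

Our second contribution is the complexity of the question for quadratic problems with a fixed number of pairs (Theorem 3.6).

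| Pairs | Listing all local minimizers at one $t$ | Deciding whether two are joined by a path |
|---|---|---|
| $k=1$ | polynomial time | $\Pi_2^p$-complete |
| $k=2$ | polynomial time | $\oplus$P-hard, in ModPH |
| $k\ge3$ | polynomial time | PSPACE-complete |

The threshold at three comes from the classification. The groups that arise from two pairs are solvable, whereas three pairs produce $S_5$.

### 1.1 Previous literature

The local behavior of solutions of (1) is studied in Scheel and Scholtes (2000), Bouza et al. (2008) and Jongen et al. (2012). Ralph and Stein (2011) describe the generic turning points of the C-stationary set of one-parameter quadratic problems. Nurkanović et al. (2026) give conditions for a solution to continue uniquely and conditions under which it must jump. These works analyze individual events on a path, while we study their composition.

Monodromy of the real solutions of polynomial systems is considered by Hauenstein and Regan (2020). Sliding puzzles on graphs were analyzed by Wilson (1974). The group computation in Corollary 3.3 belongs to that theory, and the connection with MPCCs is what we add.

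Convex parametric quadratic programs (QPs) can have exponentially many breakpoints (Gärtner et al. 2012), but their endpoints are computable in polynomial time. PSPACE-hardness is known for equilibrium homotopies (Goldberg et al. 2013) and for simplex paths (Fearnley and Savani 2015). In those constructions the current point stores the state of a computation. Here the parameter is monotone and, when $k=3$, leaves at most eight easily computed candidates for the current point. We know of no earlier hardness result for pathfollowing with a fixed number of pairs.

Two tools are borrowed. The first is the theory of long products in finite monoids (Barrington 1989; Cai and Furst 1991; Hertrampf et al. 1993). The second is the simulation of piecewise linear circuits by quadratic terms with slack variables and decreasing weights, which we adapt from Fearnley et al. (2024).

## 2 Background

### 2.1 Optimality conditions

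We make the following assumption throughout.

**Assumption 1** For every $t$, the problem functions are differentiable in $x$, $f(\cdot,t)$ is strictly convex, the components of $g(\cdot,t)$ are concave, and $h(\cdot,t)$ is affine.

Let $V=\{0,1\}^k$, viewed as the vertex set of the cube graph. For $v\in V$, the *index $v$ NLP* replaces the complementarity constraints by $z_{i,v_i}\ge0$, $z_{i,1-v_i}=0$. Its minimizer, when there is one, is unique and is denoted by $x^v(t)$. For a feasible point $x$, let

$$F(x)=\{v\in V: z_{i,1-v_i}=0\text{ for all }i\}.$$

This is a face of the cube, whose free coordinates are the bi-active pairs.

By a *solution* we mean a local minimizer of (1). Every feasible point near $x$ is feasible for some index in $F(x)$. Hence

$$x\text{ is a solution at }t\iff x=x^v(t)\text{ for all }v\in F(x).\tag{2}$$

In particular, distinct solutions at the same $t$ have disjoint faces. A B-stationary point is a KKT point of all the NLPs indexed by $F(x)$, so it is a solution. For affine constraints the converse holds as well.

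A *path* is a continuous function $x(t)$ whose value is a solution for every $t$.

We call (1) *simple* if its only other constraints are $y\ge0$ and $\nabla_xf$ is continuous in $(x,t)$. The MPCC linear independence constraint qualification (MPCC-LICQ) then holds, and the complementarity multipliers are $\sigma=\nabla_zf$. By (2), $x^v(t)$ is a solution exactly when both multipliers of each bi-active pair are nonnegative. We call $x^v(t)$ *regular* if

$$z_{i,v_i}>0\quad\text{or}\quad\sigma_{i,1-v_i}>0\qquad\text{for every }i.\tag{3}$$

Such a point is a solution, since $\sigma_{i,v_i}\ge0$. A path is regular if each of its points is regular for some $v$. This is the partial upper-level strict complementarity of Nurkanović et al. (2026), and the next lemma is a simple case of known local uniqueness.

**Lemma 2.1** *In a simple problem, a path that meets a regular path coincides with it.*

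*Proof* The set of $t$ at which the paths agree is closed. Take such a $t$, and $v$ as in (3). The strict inequalities persist along both paths near $t$, and each forces $z_{i,1-v_i}=0$ at a solution. By (2), both paths equal $x^v$ near $t$. So the set is also open. ∎

### 2.2 Solution paths of quadratic problems

We call (1) *quadratic* if $f=\frac12x^TQx+(q^0+tq^1)^Tx$ with $Q\succ0$, the functions $g,h$ are affine in $(x,t)$, and all data are rational. Its *continuation relation* is

$$\Gamma=\{(v,w)\in V^2:\text{some path leads from }x^v(0)\text{ to }x^w(1)\}.$$

The relation over a subinterval is defined in the same way. Relations are composed from left to right, so the relations over consecutive intervals multiply.

Let $R(t)$ be the union of the sets $F(x)\times F(x)$ over the solutions $x$ at $t$. This relation is idempotent. For fixed $k$ and rational $t$, it can be computed in polynomial time by solving $2^k$ convex QPs (Kozlov et al. 1980).

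**Lemma 2.2** *For a quadratic problem, each $x^v$ is continuous on a closed domain. Moreover,*

$$\Gamma=R(t_0)R(t_1)\cdots R(t_{2^m-1}),\tag{4}$$

*where $m$ is polynomial in the input size and $t_j$ is computable from the input and $j$ in polynomial time.*

*Proof* Fix $v$. For each inequality of the index $v$ QP, choose whether its slack or its multiplier is to vanish. The KKT conditions then define a rational polyhedron in $x$, $t$ and the multipliers. Its projection on $[0,1]$ is empty or a closed interval with endpoints of polynomial size. On this interval the graph of $x^v$ is convex, so $x^v$ is affine. Finitely many such intervals cover the domain of $x^v$, which proves the first claim. Adding the equation $z_{i,s}=0$ shows that the zero set of $z^v_{i,s}$ is also a union of such intervals.

Thus there is a bound $N$ of polynomial bit length such that all these endpoints lie in the set $D$ of rationals in $[0,1]$ with denominator at most $N$. On each gap of $D$, every $x^v$ is undefined or has a constant face. By (2) and uniqueness of minimizers, $x^v$ is a solution exactly when $v\in F(x^w)$ for all $w\in F(x^v)$. So $R$ is constant on each gap.

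Let $(d,d')$ be a gap, on which $R=R'$. The solutions there are finitely many continuous functions that never meet. A path therefore equals a single $x^u$ on $(d,d')$, and by continuity on $[d,d']$. Conversely, $x^u$ is a path on $[d,d']$ if it is a solution on the gap and at both ends. So the relation over $[d,d']$ is $R(d)R'R(d')$. By idempotence, (4) holds for every nondecreasing sequence in $[0,1]$ that contains $D$ and meets every gap.

Take a power of two $K$ with $N^2<K\le 2N^2$. For $0\le j<K$, the cell $[j/K,(j+1)/K]$ contains at most one element of $D$, which continued fractions find in polynomial time. Set $t_{2j}=j/K$. Let $t_{2j+1}$ be that element if it exists, and $j/K$ otherwise. Every gap is longer than $1/K$, so this sequence has the required properties. ∎

### 2.3 Long products in finite monoids

Deciding a Boolean sentence $\forall\alpha\,\exists\beta\,\Phi(\alpha,\beta)$ is $\Pi_2^p$-complete. Deciding whether a formula has an odd number of satisfying assignments is $\oplus$P-complete. The class ModPH $\subseteq$ PSPACE is obtained from P by finitely many existential, universal and modular counting quantifiers.

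Let $\mathcal M$ be a finite monoid and $\mathcal A\subseteq\mathcal M$. We say that a language is *recognized by* $(\mathcal M,\mathcal A)$ if it has the form

$$\{\xi:\ a(\xi,0)\,a(\xi,1)\cdots a(\xi,2^m-1)\in\mathcal A\},$$

where $m$ is a polynomial in the length of $\xi$ and $a(\xi,j)\in\mathcal M$ is computable in polynomial time.

**Theorem 2.3**

1. *(Hertrampf et al. 1993) If all subgroups of $\mathcal M$ are solvable, every language recognized by $(\mathcal M,\mathcal A)$ is in ModPH.*
2. *(Barrington 1989; Cai and Furst 1991) Every language in PSPACE is recognized by $(S_5,\{\mathrm{id}\})$, in such a way that the product is always the identity or a 5-cycle.*

## 3 Main results

### 3.1 Monodromy

#### 3.1.1 Description of the moves

Fix a rational $\kappa\in(0,\frac12]$. Our model problem, with parameter $p\in\mathbb R^{2k}$, is

$$\min_z\ \varphi(z,p)=\tfrac12\|z\|^2+\tfrac\kappa2(\mathbf 1^Tz)^2-p^Tz\quad\text{s.t. }0\le z_{i,0}\perp z_{i,1}\ge0,\quad i=1,\dots,k.\tag{5}$$

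The solution and multipliers of its index $w$ NLP satisfy

$$z_{j,w_j}=(p_{j,w_j}-\tau_w(p))^+,\qquad \sigma_{j,s}=z_{j,s}+\tau_w(p)-p_{j,s},\tag{6}$$

where $\tau_w(p)\ge0$ is the zero of the strictly increasing function

$$\tau\mapsto\tau-\kappa\sum_j(p_{j,w_j}-\tau)^+.\tag{7}$$

Monotonicity gives $|\tau_w(p)-\tau_w(p')|\le\|p-p'\|_\infty$.

Write $[a]=\min(1,\max(0,a))$. For $\theta\in[0,6]$, define

$$\omega_1=[3-|\theta-3|],\qquad\omega_2=[\tfrac32-|\theta-\tfrac52|],\qquad\omega_3=[\tfrac32-|\theta-\tfrac72|].$$

These pulses equal one on $[1,5]$, $[2,3]$ and $[3,4]$, and vanish outside $(0,6)$, $(1,4)$ and $(2,5)$, respectively.

Let $b=1+\kappa(3k-4)$. For vertices $v,v'$ that differ only in coordinate $i$, let $d=2\sum_{j\ne i}e_{j,v_j}$, where the $e_{j,s}$ are unit vectors. A *move* is one of the following loops, together with a relation on $V$.

| Move | Loop $p(\theta)$ | Relation |
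|---|---|---|
| slide | $b\mathbf 1+\omega_1d-\omega_2e_{i,v'_i}-\omega_3e_{i,v_i}$ | $S_{v,v'}=\{(v,v')\}\cup\{(w,w):w\ne v,v'\}$ |
| link | $b\mathbf 1+\omega_1d-\omega_2(e_{i,0}+e_{i,1})$ | $U_{v,v'}=\{v,v'\}^2\cup\{(w,w):w\in V\}$ |
| rest | $b\mathbf 1$ | identity |

Along a slide or a link we have

$$\begin{aligned}&\text{(a)}\quad\tau_w<b&&\text{for all }w,\\&\text{(b)}\quad\tau_w<p_{i,w_i}&&\text{for }w\ne v,v',\\&\text{(c)}\quad\tau_w>b-1&&\text{for }w\in\{v,v'\}\text{ and }\theta\in[1,5].\end{aligned}\tag{8}$$

To verify these, evaluate (7) at the proposed bound.

- For (a), the sum is at most $2(k-1)$, and $2\kappa(k-1)<b$. This also covers a rest.
- For (b), at most $k-2$ of the entries $p_{j,w_j}$ are raised above $b$. The sum is at most $(k-1)+2(k-2)$, and $\kappa(3k-5)<b-1\le p_{i,w_i}$.
- For (c), the sum is at least $3(k-1)$, and $3\kappa(k-1)>b-1$.

By compactness, all these inequalities hold with a margin $3\gamma$, for some $\gamma\in(0,\frac12]$ depending only on $k$ and $\kappa$.

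Later, $p$ will be generated by other variables, so we allow for errors. Consider a simple problem with objective

$$f_0(y,t)+\lambda\,\varphi(z,P(y,t)),\qquad\lambda>0,$$

for which all $x^w(t)$ exist and are continuous. Put $p^w(t)=P(y^w(t),t)$. Then (6) holds at $x^w(t)$ with $p=p^w(t)$ and with the multipliers scaled by $\lambda$.

We say that the problem *executes* a move on an interval, identified affinely with $[0,6]$, if $\|p^w-p(\theta)\|_\infty\le\gamma$ there for all $w$. For a link we also require $p^w_{i,0}=p^w_{i,1}$.

**Lemma 3.1** *If a move is executed on an interval, then at each end the points $x^w$ are $2^k$ distinct solutions, and the continuation relation over the interval is the relation of the move. For a slide or a rest, the paths across the interval are regular and have at most one bi-active pair. Each of their points is some $x^w$ with*

$$z_{j,w_j}\ge\gamma\quad\text{or}\quad\sigma_{j,1-w_j}>0\qquad\text{for every }j.\tag{9}$$

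*Proof* Replacing $p$ by $p^w$ changes each difference $p_{j,s}-\tau_w$ by at most $2\gamma$. By (8a), $z^w_{j,w_j}\ge\gamma$ whenever $p_{j,w_j}(\theta)\ge b$. This proves the claims about the ends and about a rest. It also shows that only pair $i$ needs attention in a slide or a link.

For $w\ne v,v'$, (8b) gives $z^w_{i,w_i}\ge\gamma$. So $x^w$ is a regular path.

At $\theta=3$, both entries of pair $i$ in $p$ equal $b-1$. By (8c), this pair is bi-active at $x^v$, with two positive multipliers. Hence $x^v$ is a KKT point for the index $v'$ too, and $x^v=x^{v'}$ at $\theta=3$.

*Slide.* On $[0,2]$ we have $p_{i,v_i}=b$, so $z^v_{i,v_i}\ge\gamma$. On $[2,3]$ we have $p_{i,v'_i}=b-1$, so $\sigma_{i,v'_i}>0$ at $x^v$ by (8c). Thus $x^v$ satisfies (9) on $[0,3]$. Symmetrically, $x^{v'}$ satisfies (9) on $[3,6]$. Together they form a regular path from $v$ to $v'$. Every solution at $\theta=3$ lies on one of the regular paths now found. By Lemma 2.1, no other path crosses the interval.

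*Link.* Let $w\in\{v,v'\}$. Whenever pair $i$ is bi-active at $x^w$, its two multipliers are equal by (6), so both are nonnegative. Thus $x^v$ and $x^{v'}$ are paths, and they meet at $\theta=3$. This gives all pairs in $U_{v,v'}$. By Lemma 2.1, no path can join or leave the remaining paths $x^w$, so there are no other pairs. ∎

#### 3.1.2 Classification

A *placement* is a tuple of distinct vertices of $V$, regarded as the positions of labeled tokens. Two placements are *equivalent* if one is obtained from the other by repeatedly moving a token to an adjacent empty vertex. Let $\bar z^v$ be the index $v$ solution of (5) at $p=b\mathbf 1$.

**Theorem 3.2**

1. *Under Assumption 1, let $x_1,\dots,x_r$ be paths that are pairwise distinct at every $t$. If $v^j\in F(x_j(0))$ and $w^j\in F(x_j(1))$, then $(v^1,\dots,v^r)$ and $(w^1,\dots,w^r)$ are equivalent placements.*
2. *For any two equivalent placements $(v^j)$ and $(w^j)$, there is a closed polygonal curve $p(t)$ along which (5) has regular paths from $\bar z^{v^j}$ to $\bar z^{w^j}$ that never meet.*

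*Proof* At each $t$, the faces $F(x_j(t))$ are disjoint. Selecting one vertex from each gives a placement. All such selections are equivalent, since each token can move inside its own face.

Positive coordinates stay positive near $t$, so $F(x_j(t'))\subseteq F(x_j(t))$ for $t'$ near $t$. A selection at $t'$ is therefore also a selection at $t$. The equivalence class is thus locally constant, and hence constant on $[0,1]$.

For the second part, concatenate the slide loops of the token moves and apply Lemmas 3.1 and 2.1. ∎

The first part needs no constraint qualification or strict complementarity.

**Corollary 3.3** *Let $\pi\in S_r$. There is a problem with $k$ pairs satisfying Assumption 1, with paths $x_1,\dots,x_r$ that never meet and satisfy $x_j(1)=x_{\pi(j)}(0)$, if and only if one of the following holds:*

- *$r\le2^k-2$;*
- *$r=2^k-1$ and $\pi$ is even;*
- *$r=2^k$ and $\pi$ is the identity.*

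*Every such $\pi$ is realized by regular paths of (5) along a closed curve.*

*Proof* Apply Theorem 3.2 with $w^j=v^{\pi(j)}$. A placement has at most $2^k$ tokens, and with $2^k$ tokens nothing can move. With $2^k-1$ tokens, each move transposes the empty vertex with a neighbor. The empty vertex returns to its start and the cube is bipartite, so $\pi$ is even.

For sufficiency, the identity is realized by a rest, so let $k\ge2$ and $r<2^k$. The reflected Gray code is a Hamiltonian cycle $c_0,\dots,c_{2^k-1}$ whose first four vertices form a square. Put token $j$ on $c_j$, for $1\le j\le r$. The attainable permutations form a group.

Let $r=2^k-1$. Moving the empty vertex around the square gives $(1\,2\,3)^{-1}$, and moving it around the Hamiltonian cycle gives $(1\,2\cdots r)^{-1}$. By conjugation, the group contains all cycles $(j\ \,j{+}1\ \,j{+}2)$. These generate $A_r$.

Let $r=2^k-2$. Discarding the last token in the previous case gives $A_r$. Rotating the tokens along the Hamiltonian cycle gives an $r$-cycle, which is odd. So the group is $S_r$. Smaller $r$ follow by discarding more tokens. ∎

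### 3.2 Complexity

#### 3.2.1 Description of the reduction

We now generate exponentially many moves with one affine parameter and no further complementarity pairs.

**Proposition 3.4** *Fix $k$ and $\kappa$. Suppose that a Boolean circuit computes a move $\mu_j$ from the $m$ binary digits of $j$. One can construct in polynomial time a simple quadratic problem with $k$ pairs that executes $\mu_j$ for $2^mt\in[j,j+\frac12]$ and a rest for $2^mt\in[j+\frac12,j+1]$, for all $0\le j<2^m$. After a positive diagonal scaling of the variables, $\|Q-I\|_2\le(2k+1)\kappa$.*

*Proof outline.* We compute the desired curve $p(t)$ by a short piecewise linear program. We then represent the program by a strictly convex quadratic function, and bound the errors caused by coupling it to (5).

*Proof* **Step 1: the program.** A program is a list of gates

$$u^*_\nu=\ell_\nu(u^*,t)^+,\qquad\nu=1,\dots,G,$$

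where $\ell_\nu$ is affine in $t$ and the earlier gates. Both $|a|=a^++(-a)^+$ and $[a]=a^+-(a-1)^+$ are available.

Put $\zeta=\zeta_m=2^mt$. For $l=m-1,\dots,0$, compute

$$\beta_l=[2(\zeta_{l+1}-2^l)+1],\qquad\zeta_l=\zeta_{l+1}-2^l\beta_l.$$

For $\zeta\in[j,j+\frac12]$, the $\beta_l$ are the digits of $j$. Evaluate the Boolean circuit on them, using $1-a$ for negation and $(a+a'-1)^+$ for conjunction. For each of the finitely many moves $\mu$, this gives a value $\chi_\mu\in[0,1]$. On $[j,j+\frac12]$ it is the indicator of $\mu=\mu_j$.

If $|a|\le2^m$, then $\operatorname{dist}(a,\mathbb Z)$ takes $O(m)$ gates. Replace $a$ by $|a|$, then by $|a-2^l|$ for $l=m-1,\dots,0$, and return $\frac12-|a-\frac12|$. In the definition of $\omega_q$, replace the expression $|\theta-\theta_q|$, where $\theta_q$ is the center of the pulse, by $12\operatorname{dist}(\zeta-\theta_q/12,\mathbb Z)$. The resulting function $\Omega_q$ equals $\omega_q(12(\zeta-j))$ on $[j,j+\frac12]$ and vanishes on $[j+\frac12,j+1]$.

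Write the loop of $\mu$ as $b\mathbf 1+\sum_{q=1}^3\omega_qd_{\mu,q}$. Append output gates, used by no other gate, and define $P$ by

$$\ell_{\mu,q}=\Omega_q+2\chi_\mu-2,\qquad P(u)=b\mathbf 1+\sum_{\mu,q}u_{\mu,q}d_{\mu,q}.$$

Then $P(u^*(t))$ runs exactly through the required loops. Also, on $[j,j+\frac12]$ we have $\ell_{\mu,q}(u^*,t)\le-1$ for $\mu\ne\mu_j$.

**Step 2: the objective.** Use variables $y=(u,\bar u)\ge0$. With $\ell_\nu=\ell_\nu(u,t)$ and $a^-=(-a)^+$, put

$$\begin{aligned}\psi_\nu&=\tfrac12(u_\nu-\bar u_\nu-\ell_\nu)^2+u_\nu\bar u_\nu\\&=\tfrac12(u_\nu-\ell_\nu^+)^2+\tfrac12(\bar u_\nu-\ell_\nu^-)^2+u_\nu\ell_\nu^-+\bar u_\nu\ell_\nu^+.\end{aligned}\tag{10}$$

Let the integer $L\ge\max(G,2k)$ bound the absolute values of the coefficients of $u$ in the $\ell_\nu$ and in $P$. Set $M_0=2\sqrt{2k}\,(b+2)$, fix a positive rational $\delta_0\le\min(\kappa/5,\gamma/M_0)$, and let $\delta=\delta_0L^{-2}(1+L)^{-G}$. Define

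$$f=\sum_{\nu=1}^G\delta^{2\nu}\psi_\nu+\delta^{2G+2}\varphi(z,P(u)).\tag{11}$$

The data have polynomial size. Up to a term depending only on $t$, the function $f$ has a constant Hessian and a linear term that is affine in $t$.

Scale the variables by $u'_\nu=\delta^\nu u_\nu$, $\bar u'_\nu=\delta^\nu\bar u_\nu$ and $z'=\delta^{G+1}z$. The Hessian form becomes

$$\|x'\|^2+\kappa(\mathbf 1^Tz')^2-2(u'-\bar u')^TAu'+\|Au'\|^2-2z'^TBu'.$$

Here $A$ and $B$ are the scaled linear parts of $\ell$ and $P$. Each gate uses only earlier gates, so their entries are at most $L\delta$ in absolute value, and their norms are at most $L^2\delta\le\delta_0$. The last three terms together are at most $5\delta_0\|x'\|^2\le\kappa\|x'\|^2$ in absolute value. Thus $Q\succeq(1-\kappa)I$ and $\|Q-I\|_2\le(2k+1)\kappa$. All $x^w$ exist, and they are continuous by Lemma 2.2.

**Step 3: the errors.** Fix $t$ and $w$. Write $x^w(t)=(u,\bar u,z)$ in unscaled variables, and put $M=\|P(u)\|_2$. The point $(u^*,\ell(u^*,t)^-,0)$ is feasible and gives (11) the value zero. Since $\varphi(z,P(u))\ge-\frac12M^2$ and all $\psi_\nu\ge0$, it follows that $\psi_\nu\le\frac12\delta^2M^2$. By (10),

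$$|u_\nu-\ell_\nu(u,t)^+|\le\delta M.$$

The sums $\Delta_\nu=\sum_{l\le\nu}|u_l-u^*_l|$ therefore satisfy $\Delta_\nu\le(1+L)\Delta_{\nu-1}+\delta M$. Hence

$$L\Delta_G\le\delta(1+L)^GM\le\delta_0M.$$

So each $\ell_\nu$ and each component of $P$ differs from its exact value by at most $\delta_0M$. This gives $M\le\sqrt{2k}\,(b+2+\delta_0M)$. As $\sqrt{2k}\,\delta_0\le\frac12$, we obtain $M\le M_0$. All these errors are thus at most $\gamma$.

It remains to check the equality required for a link. Let $\zeta\in[j,j+\frac12]$, and let $\nu=(\mu,q)$ be an output gate with $\mu\ne\mu_j$. Then $\ell_\nu(u,t)\le-\frac12$. By (6), $\|z\|_2\le M_0$. Therefore

$$\delta^{-2\nu}\frac{\partial f}{\partial u_\nu}=u_\nu-\ell_\nu-\delta^{2G+2-2\nu}d_{\mu,q}^Tz\ \ge\ \tfrac12-\delta^2L^2M_0>0.$$

Hence $u_\nu=0$. So $P(u)-b\mathbf 1$ is a combination of the vectors $d_{\mu_j,q}$ alone. For a link, each of these has equal entries in pair $i$. ∎

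By Lemma 3.1, the continuation relation of this problem is the product of the relations of $\mu_0,\mu_1,\dots$. The scaling does not change it.

#### 3.2.2 Classification

We first describe all possible outcomes of following every branch.

**Theorem 3.5** *A relation on $V$ is the continuation relation of a quadratic problem with $k$ pairs if and only if it is a product, possibly empty, of relations $S_{v,v'}$ and $U_{v,v'}$.*

*Proof* Proposition 3.4 realizes every such product, after padding with rests. Conversely, by (4) it suffices to factor $R(t)$.

The product $S_{v,v'}S_{v',v}$ is the identity with $v'$ deleted. Use such products to delete the vertices outside the faces of the solutions. For each of these faces $F$, multiply the links along a Hamiltonian path of $F$, first forward and then backward. The result is $F\times F$ on $F$ and the identity elsewhere. ∎

Let $\mathrm{CONT}_k$ be the following decision problem: given a quadratic problem with $k$ pairs and $v,w\in V$, decide whether $(v,w)\in\Gamma$. The data are encoded in binary.

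**Theorem 3.6**

1. *$\mathrm{CONT}_1$ is $\Pi_2^p$-complete.*
2. *$\mathrm{CONT}_2$ is $\oplus$P-hard and belongs to ModPH.*
3. *$\mathrm{CONT}_k$ is PSPACE-complete for every fixed $k\ge3$.*

*For every fixed $\varepsilon>0$, the hardness statements hold for simple problems with $\|Q-I\|_2\le\varepsilon$. For $k\ge2$ they also hold under both of the following additional promises.*

- *Exactly one path on $[0,1]$ starts at $x^v(0)$. It is regular and never has more than one bi-active pair.*
- *For every $\rho\ge\rho_0(k,\varepsilon)$, each point of this path is a KKT point of the penalty problem*
$$\min_{x\ge0}\ f(x,t)+\rho\sum_iz_{i,0}z_{i,1}\tag{12}$$
*satisfying LICQ and the strong second order sufficient condition (SSOSC).*

*Proof* **Upper bounds.** For fixed $k$, the product (4) can be accumulated one factor at a time in polynomial space.

Let $k=2$. By Theorem 2.3(1), it suffices to show that every subgroup $H$ of the monoid of relations on $V$ is solvable. We recall the standard argument. Let $E$ be the identity of $H$, and write $XR$ for the image of $X\subseteq V$ under $R$. The lattice $\mathcal L=\{XE:X\subseteq V\}$ is generated under unions by four sets, so it has at most four join-irreducible elements. Each $R\in H$ acts on $\mathcal L$ by the union-preserving bijection $Y\mapsto YR$, and so permutes these elements. If it fixes them all, it fixes $\mathcal L$ pointwise. Then $\{v\}R=\{v\}ER=\{v\}E$ for all $v$, so $R=E$. Thus $H$ embeds in the solvable group $S_4$.

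Let $k=1$, and put $D_s=\{(s,s)\}$. Each $R(t)$ is one of $\emptyset$, $D_0$, $D_1$, the identity and $V^2$. We have $(v,w)\notin\Gamma$ exactly when the product of the sequence

$$D_v,\ R(t_0),\ \dots,\ R(t_{2^m-1}),\ D_w$$

is empty. This happens exactly when some term is empty, or there are terms $D_0$ and $D_1$, in either order, with no term $V^2$ between them. This condition has the form $\exists\forall$ over positions of polynomial bit length. So $\mathrm{CONT}_1\in\Pi_2^p$.

**Lower bounds.** We apply Proposition 3.4 with $(2k+1)\kappa\le\varepsilon$. The blocks of moves below are padded with rests to a common length that is a power of two. Each move is then computable from its position by a circuit that can be built in polynomial time.

Let $k=1$, and consider a sentence $\forall\alpha\,\exists\beta\,\Phi(\alpha,\beta)$. Form one block for each $\alpha$. For each $\beta$ in turn, the block has a link if $\Phi(\alpha,\beta)$ holds and a rest otherwise. It ends with the slide from $1$ to $0$. The relation of the block is $\{(0,0),(1,0)\}$ if some $\beta$ works, and $\{(1,0)\}$ otherwise. Hence $(0,0)\in\Gamma$ exactly when the sentence is true.

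Let $k=2$. By the proof of Corollary 3.3, a fixed block of slides exchanges tokens on $c_1$ and $c_2$. For each assignment of a given formula, use this block if the assignment is satisfying, and rests otherwise. Then $(c_1,c_2)\in\Gamma$ exactly when the number of satisfying assignments is odd.

Let $k\ge3$. Since $5\le2^k-2$, each element of $S_5$ is realized on $c_1,\dots,c_5$ by a fixed block of slides. For a language in PSPACE and an input $\xi$, replace each factor in Theorem 2.3(2) by its block. A 5-cycle has no fixed point, so $(c_1,c_1)\in\Gamma$ exactly when $\xi$ is in the language.

**The promises.** For $k\ge2$ we have used only rests and legal token moves, so the token starting on $c_1$ is never deleted. Lemmas 3.1 and 2.1 give the first promise.

For the second, the penalty term of the scaled problem equals $\lambda\rho\sum_jz_{j,0}z_{j,1}$ in unscaled variables, where $\lambda=\delta^{2G+2}$. Take a path point $x^w$ satisfying (9). The penalty changes only the derivatives with respect to the fixed variables $z_{j,1-w_j}$. These become

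$$\sigma_{j,1-w_j}+\lambda\rho z_{j,w_j}.$$

By (6), $\sigma_{j,1-w_j}\ge-\lambda(b+3)$. By (9), all these derivatives are positive once $\rho>(b+3)/\gamma$. So $x^w$ is a KKT point of (12), and the bounds on the fixed variables are strongly active. On directions that vanish in those variables, the Hessian form of the penalty is zero, while that of $f$ is positive definite. This proves the SSOSC. LICQ holds because all constraints are bounds. ∎

## 4 Example and discussion

### 4.1 A response of period three

Take (5) with $k=2$ and $\kappa=\frac12$, so that $b=2$. Order the variables as $(z_{1,0},z_{1,1},z_{2,0},z_{2,1})$. The slide from $00$ to $10$ proceeds as follows.

| $\theta$ | $p$ | Path from $00$ | Path from $01$ |
|---|---|---|---|
| 0 | $(2,2,2,2)$ | $(1,0,1,0)$ | $(1,0,0,1)$ |
| 1 | $(2,2,4,2)$ | $(\frac12,0,\frac52,0)$ | $(1,0,0,1)$ |
| 2 | $(2,1,4,2)$ | $(\frac12,0,\frac52,0)$ | $(1,0,0,1)$ |
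| 3 | $(1,1,4,2)$ | $(0,0,\frac83,0)$ | $(\frac14,0,0,\frac54)$ |
| 4 | $(1,2,4,2)$ | $(0,\frac12,\frac52,0)$ | $(\frac14,0,0,\frac54)$ |
| 5 | $(2,2,4,2)$ | $(0,\frac12,\frac52,0)$ | $(1,0,0,1)$ |
| 6 | $(2,2,2,2)$ | $(0,1,1,0)$ | $(1,0,0,1)$ |

The solution that starts at $10$ is lost at $\theta=\frac53$. There it reaches $(0,0,\frac83,0)$ with $(\sigma_{1,0},\sigma_{1,1})=(-\frac23,0)$.

Now concatenate the slides $00\to10$, $01\to00$, $11\to01$ and $10\to11$. Each traversal of this closed curve advances the solutions one step in the cycle

$$(1,0,1,0)\mapsto(0,1,0,1)\mapsto(1,0,0,1)\mapsto(1,0,1,0).$$

If the curve is repeated periodically, the tracked solution is continuous and regular, and its period is three times that of the parameter.

### 4.2 Discussion

Kungurtsev and Jäschke (2023) attribute the cost of their active set method to the enumeration of bi-active combinations. Theorem 3.6 shows a separate difficulty. Along the hard paths for $k\ge2$, at most two index NLPs are relevant at any time, and one penalty parameter suffices throughout. The difficulty lies in the order of the active set changes.

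The three regimes differ under standard assumptions. If $\mathrm{CONT}_2$ were in the polynomial hierarchy, that hierarchy would collapse (Toda 1991). If it were PSPACE-hard, then PSPACE would equal ModPH. We have not shown $\mathrm{CONT}_2$ to be complete for a standard class.

These are worst-case results in exact arithmetic. The instances use many bound constraints and coefficients with polynomially many digits. Before scaling, their candidate endpoints are separated by a constant, but the Hessian is ill-conditioned. After scaling, the Hessian is near the identity, but the complementarity variables are exponentially small. The results make no claim about typical control problems.

## 5 Conclusion

For MPCCs with a strictly convex objective and convex branches, the continuation of local minimizers is governed by a sliding puzzle on the cube of index NLPs. This determines all permutations of nonmeeting paths and, for quadratic problems, all continuation relations. With three pairs the puzzle contains a nonsolvable group. Identifying the end of a regular path is then PSPACE-complete, although every problem along it with rational $t$ can be solved globally in polynomial time.
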